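# NONCOUNTING PARENTHESIS LANGUAGES HAVE NO FINITE BASIS OF AUTOMATON QUANTIFIERS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

For a regular set of strings, the work of Schützenberger (1), McNaughton and Papert (2), and Krohn and Rhodes (3) shows three properties to be equivalent:

(i) the set is noncounting: for large $n$ it does not distinguish $n$ from $n+1$ consecutive repetitions of a factor;

(ii) it is definable in first-order logic;

(iii) it is accepted by a cascade of two-state flip-flops.

Thus a language which does not count is assembled from a few simple parts.

The corresponding question for context-free languages goes back to Crespi-Reghizzi (4). His acquisition algorithm names each constituent by its *profile*, the first and last $k$ symbols of its bracketed form. He observed that the left-linear structure of $\{a^{2n}\}$ escapes this method for every $k$, and asked what else does. The noncounting context-free languages (5) grew out of this question, and so did the search for an analogue of (ii).

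On trees, first-order logic defines only noncounting languages (6), but it misses some of them (7). The standard example is the set of true Boolean expressions (8)(9). A natural repair is to add Boolean evaluation, and whatever other mechanisms are missing, as new quantifiers. Such a quantifier binds one node variable, replaces every node of the given tree by a fixed pattern chosen by formulas, and runs a tree automaton on the result. Call a family of automata a *basis* if, with these quantifiers, first-order logic defines every noncounting parenthesis language. For strings the empty family would do.

This paper determines all bases. The results are as follows.

a) A family is a basis if and only if every noncounting regular tree language is already simulated by a single member, with no help from the logic (Theorem 8). The same holds for regular tree languages in general.

b) Hence no finite family is a basis. This remains true when all tree-walking automata are added to it (Theorem 9).

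c) For each $q\ge2$, an explicit noncounting grammar with $q+1$ nonterminals escapes the quantifiers of all automata with at most $q$ states (Theorem 5).

d) A parenthesis language is noncounting if and only if it is defined by first-order recursion on the Strahler number of its constituents (Theorem 10).

The grammars in c) are operator precedence grammars. They therefore contradict the statement of Mandrioli, Pradella and Crespi Reghizzi (10) that noncounting operator precedence languages are first-order definable. The Boolean example already points to this conclusion. Result b) shows that finitely many further quantifiers cannot restore the equivalence for parenthesis languages.

Our quantifiers are essentially those of Ésik and Weil (11), and Lemma 3 is a form of the known translation of quantifiers into products of automata (9)(11). Proving non-definability by repeated substitution into a pattern is the "confusion" method of (9). VanderWerf (12) extended Krohn-Rhodes decomposition to finite algebras, but his simulations may repeat a variable, which does not preserve the noncounting property. Rabinovich and Maoz (13) showed that the temporal logic CTL* has no finite basis of modalities, whereas here all of first-order logic comes free. Ten Cate and Segoufin (14) showed that nested tree-walking automata, which capture monadic transitive closure logic, miss a regular tree language. Theorem 9 strengthens that separation.

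We consider finite ordered trees over finite ranked alphabets, each containing a leaf symbol. A bracketed sentence is a tree whose leaves are terminals and whose inner nodes show only their number of children. A *parenthesis language* is the set of bracketed sentences of a context-free grammar.

A *pattern* is a tree in which variables may label leaves, **each variable at most once**. A *context* is a pattern with exactly one variable, its hole.

An *automaton* $\mathcal A$ has a finite state set $A$ and an operation $A^r\to A$ for each symbol of rank $r$. It evaluates a tree $t$ to a state $\mathcal A(t)$. It *decides* $L$ if $\mathcal A(t)$ determines whether $t\in L$, and $L$ is then *regular*. Parenthesis languages are regular in this sense.

Following (5), a regular $L$ is *noncounting* if there is an $n$ such that, for all contexts $C,D$ and trees $t$,

$$DC^nt\in L\iff DC^{n+1}t\in L .$$

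An automaton is *counter-free* if no context cyclically permutes two or more states. A language decided by such an automaton is noncounting. Conversely, the minimal automaton of a noncounting language is counter-free, since its states are reachable and pairwise separated by contexts.

Two known results will be used.

**Theorem 1** (1)(2) - Let $M$ be a finite monoid satisfying $g^n=g^{n+1}$ for some $n$ and all $g$. For each $m\in M$, the set of strings over the alphabet $M$ with product $m$ is definable in first-order logic with order.

**Theorem 2** (Bojańczyk and Colcombet (15)) - Consider binary trees with leaves $a$ and $b$. Call a node *branching* if both its subtrees contain an $a$. No nondeterministic tree-walking automaton recognizes the set $L_0$ of trees in which every $a$ has an even number of branching ancestors.

Theorem 1 is needed only for Theorem 10, and Theorem 2 only for Theorem 9.

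## 2. A CRITERION FOR NON-DEFINABILITY

Let $\mathcal K$ be an automaton with state set $K$. A pattern with variables among $x_1,\dots,x_r$ defines a function $K^r\to K$, which we call a *gate* of $\mathcal K$. The gates with no arguments are the reachable states. Composing gates along a tree gives a gate.

We say that $\mathcal K$ *simulates* a language $L$ over $\Sigma$ if each symbol of $\Sigma$ can be assigned a gate of $\mathcal K$ of the same rank, so that the resulting automaton decides $L$.

Let $Q$ be any family of automata. The variables of the logic FO($Q$) range over nodes. Its atomic formulas express labels, the $i$-th child relations, equality and the ancestor relation. It is closed under Boolean connectives and under the following quantifiers.

Take $\mathcal K\in Q$, a state $k$ of $\mathcal K$, and formulas $\varphi_1,\dots,\varphi_m$. For every symbol $f$ of rank $r$ and every $\varepsilon\in\{0,1\}^m$, take an $r$-ary gate $G_{f,\varepsilon}$. At each node $v$, with label $f$, place the gate $G_{f,\varepsilon}$, where $\varepsilon$ lists the truth values of the $\varphi_i$ for $x=v$. The new formula binds $x$ and asserts that these gates compute $k$ at the root. The $\varphi_i$ may have other free variables, and quantifiers may be nested freely.

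The quantifier of the two-state automaton $\mathcal E$ with operations $0,1,\vee$ is always allowed. It provides $\exists$.

We next describe the automata which these formulas produce. Let $\mathcal B$ be an automaton and $\Gamma$ a finite nonempty set of *coordinates*. A *$\mathcal K$-extension* of $\mathcal B$ has states $(b,(k_c)_{c\in\Gamma})$, where $b$ is computed by $\mathcal B$ and

$$k_c(f(t_1,\dots,t_r))=G\big(k_{c_1}(t_1),\dots,k_{c_r}(t_r)\big).$$

Here the gate $G$ of $\mathcal K$ and the coordinates $c_1,\dots,c_r$ depend only on $c$, $f$ and $\mathcal B(t_1),\dots,\mathcal B(t_r)$. Thus each coordinate reads just one coordinate of each child.

A *$Q$-cascade* is obtained from the one-state automaton by finitely many extensions by members of $Q\cup\{\mathcal E\}$. A product of two cascades is a cascade, since an extension may ignore part of $b$.

**Lemma 3** - Every language definable in FO($Q$) is decided by a $Q$-cascade.

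*Proof* - Represent the values of free variables by marks on nodes. We show by induction that every formula has

- an automaton $\mathcal A$ on marked trees, whose state determines the truth of the formula when each variable marks exactly one node, and
- a cascade $\mathcal B$ such that $\mathcal B(t)$ determines $\mathcal A(t)$ for all *unmarked* $t$.

For an atomic formula, $\mathcal A$ records which marks occur, which are at the root, and whether the relation has been found to hold. All unmarked trees have the same state, so $\mathcal B$ is trivial. Connectives are handled by products.

For a quantifier binding $x$, let $\mathcal A$ and $\mathcal B$ serve for all of $\varphi_1,\dots,\varphi_m$. Let $\Gamma$ be the set of maps $A\to\{0,1\}^m$. For a tree $t$ without the mark $x$, let $t^v$ be $t$ with this mark put on $v$. Define $k_c(t)$ as the value obtained by placing $G_{f,c(\mathcal A(t^v))}$ at each node $v$ with label $f$.

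Let $t=g(t_1,\dots,t_r)$, where $g$ is a symbol $f$ with its marks, and let $a_i=\mathcal A(t_i)$. Write $g^x$ for $g$ with the mark $x$ added. Then

$$k_c(t)=G_{f,\varepsilon}\big(k_{c_1}(t_1),\dots,k_{c_r}(t_r)\big),$$

where

$$\varepsilon=c\big(g^x(a_1,\dots,a_r)\big),\qquad c_i(a)=c\big(g(a_1,\dots,a_{i-1},a,a_{i+1},\dots,a_r)\big).$$

So $(\mathcal A(t),(k_c(t))_c)$ is computed by an automaton. It determines the truth of the new formula: use the coordinate which reads the truth values of the $\varphi_i$ from the state of $\mathcal A$.

On unmarked trees $a_i$ is determined by $\mathcal B(t_i)$, so the recurrence defines a $\mathcal K$-extension of $\mathcal B$. This completes the induction. For a sentence, all trees are unmarked. ∎

Let $X_0,X_1$ be disjoint nonempty sets of trees, and let $P$ be a pattern. An *assignment* $\alpha$ gives a bit to each variable of $P$. It *forces* $i$ if replacing each variable $x$ by any tree of $X_{\alpha(x)}$ always produces a tree of $X_i$.

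A *$\mathcal K$-reading* of $P$ places an arbitrary gate of $\mathcal K$ at each non-variable node. At each variable it places two reachable states, one for each bit. A reading thus gives a root state to every assignment.

**Definition:** $P$ *defeats* $\mathcal K$ if, in every $\mathcal K$-reading, some assignment forcing 0 and some assignment forcing 1 have the same root state.

The next lemma passes from one automaton to arbitrary formulas. Its proof removes the coordinates of an extension one at a time.

**Lemma 4** - Suppose every member of $Q\cup\{\mathcal E\}$ is defeated by some pattern. Then no sentence of FO($Q$) is true throughout $X_1$ and false throughout $X_0$.

*Proof* - By Lemma 3 it suffices to show that every cascade gives the same state to a tree of $X_0$ and a tree of $X_1$. This holds for the one-state automaton. Assume it for $\mathcal B$, consider a $\mathcal K$-extension with coordinates $\Gamma$, and let $P$ defeat $\mathcal K$. We prove by induction on $j$:

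> There is a state $b_j$ such that, for every $\Delta\subseteq\Gamma$ with $|\Delta|\le j$, some $t_0\in X_0$ and $t_1\in X_1$ satisfy $\mathcal B(t_0)=\mathcal B(t_1)=b_j$ and $k_c(t_0)=k_c(t_1)$ for all $c\in\Delta$.

For $j=0$ this is the assumption on $\mathcal B$.

For the step, consider fillings of the variables of $P$ by trees of state $b_j$. The state of $\mathcal B$ at each node of $P$ is independent of the filling. Let $b_{j+1}$ be the state at the root. Working down from the root, a coordinate $c$ determines a gate at each non-variable node and a coordinate $c(x)$ at each variable $x$. These too are independent of the filling.

Let $|\Delta|\le j+1$. We may suppose $\Delta$ nonempty, and pick $d\in\Delta$. For each variable $x$, apply the induction hypothesis to

$$\{c(x): c\in\Delta-\{d\}\},$$

obtaining trees $t_0^x,t_1^x$. To an assignment $\alpha$ associate the filling by the trees $t^x_{\alpha(x)}$.

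All these fillings agree on the coordinates in $\Delta-\{d\}$. The coordinate $d$ is computed by a $\mathcal K$-reading of $P$, with the states $k_{d(x)}(t_0^x)$ and $k_{d(x)}(t_1^x)$ at $x$. Since $P$ defeats $\mathcal K$, a filling in $X_0$ and a filling in $X_1$ agree on $d$ as well.

The case $j=|\Gamma|$ gives the required pair for the extension. ∎

**Example**

Fix $q\ge2$. On $\{0,\dots,q\}$ define a bounded sum and an overflow test:

$$i\oplus j=\min(q,i+j),\qquad i\circ j=\begin{cases}1&\text{if } i+j>q,\\ 0&\text{otherwise.}\end{cases}$$

Let $N_q$ be the set of expression trees over $0,1,\oplus,\circ$ with value 1. Its grammar has axiom $A_1$ and, for $0\le i,j\le q$, the productions

$$A_0\to0,\qquad A_1\to1,\qquad A_{i\oplus j}\to(A_i\oplus A_j),\qquad A_{i\circ j}\to(A_i\circ A_j).$$

**Theorem 5** - $N_q$ is noncounting. It is not definable in FO($Q$), where $Q$ is the family of all automata with at most $q$ states.

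*Proof* - Both operations are nondecreasing, so every context acts as a nondecreasing map on $\{0,\dots,q\}$. The orbits of such a map are monotone, so it has no nontrivial cycle.

Let $X_i$ be the set of expressions of value $i$. Take $P=U\circ U'$, where $U$ and $U'$ are each a sum of $q$ variables, all distinct. Fix a reading with at most $q$ states.

For each $i=0,\dots,q$ choose an assignment to $U$ with exactly $i$ ones. Two of these, say for $i<j$, give the same state at the root of $U$. Complete both by one assignment to $U'$ with $q-i$ ones. The first then forces 0, the second forces 1, and the root states coincide.

So $P$ defeats every automaton with at most $q$ states, including $\mathcal E$. Apply Lemma 4. ∎

With the round brackets as terminals, this is an operator precedence grammar. If $*$ denotes either operator, the relations are:

- "(" has equal precedence with $*$, and $*$ with ")";
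- "(" and $*$ yield precedence to "(", 0 and 1;
- ")", 0 and 1 take precedence over $*$ and ")".

There is no conflict. A nontrivial context which can be repeated inside a bracketed sentence has its hole at an operand, so the grammar is noncounting.

The first-order logic of (10) speaks of positions in the sentence, their order and letters, and the relation joining the two positions which immediately enclose a constituent. Each position belongs to a node of the expression tree in one of at most three roles, and all these relations are first-order definable in the tree. A definition in that logic would therefore give a first-order definition of $N_q$. Hence $N_2$, with three nonterminals, is a counterexample to the implication from noncounting to first-order stated in (10).

## 3. A CHARACTERIZATION OF POSSIBLE BASES

We now turn an arbitrary regular language into one which cannot be defined without simulating it. Readings may use different gates at different nodes, so we need a way to make them uniform. The following lemma is a weak case of Milliken's theorem (16), and has a short direct proof.

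In a complete $r$-ary tree, a *fork* $(u;u_1,\dots,u_r)$ consists of a node $u$ and, for each $i$, a node $u_i$ at or below its $i$-th child. Suppose the forks are coloured. Every node *supports height 0* in every colour. A node $u$ *supports height $n+1$* in colour $\gamma$ if some fork $(u;u_1,\dots,u_r)$ has colour $\gamma$ and every $u_i$ supports height $n$ in colour $\gamma$.

**Lemma 6** - If there are $\kappa$ colours and the tree has height $n^\kappa$, then some node supports height $n$ in some colour.

*Proof* - First, if the nodes of a complete tree of height $h$ carry at most $h$ different labels, some fork has one label on all its nodes. This is clear for $h=1$. For larger $h$, either the label of the root occurs at or below every child, or the subtree of some child has at most $h-1$ labels and induction applies.

Suppose the lemma fails. Label each node by the list of the greatest heights it supports in the $\kappa$ colours. There are at most $n^\kappa$ labels, so some fork has a single label. In the colour of that fork, its top node supports a greater height than its lower nodes. This is a contradiction. ∎

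Let $L$ be a regular language over $\Sigma$, neither empty nor the set of all trees. Let $\mathcal M$ be its minimal automaton, with states $V$ and accepting states $F$. Choose $r\ge4$ at least as large as every rank in $\Sigma$. Put

$$O=\Sigma\cup\{\pi_1,\dots,\pi_r\},\qquad W=V\cup O,$$

both unions being disjoint. Each $o\in O$ names a function $V^r\to V$. The name $\pi_i$ stands for the $i$-th projection. A symbol of rank $s$ stands for its operation in $\mathcal M$, applied to the first $s$ arguments.

Define an automaton $\mathcal M^+$ with states $W\cup\{\bot\}$. Its leaf symbols are the elements of $W$, each evaluating to itself. It has two other symbols, of ranks $r+1$ and 4:

$$\mathrm{app}(o,v_1,\dots,v_r)=o(v_1,\dots,v_r)\qquad(o\in O,\ v_i\in V),$$

$$\mathrm{sw}(v,v',w,w')=\begin{cases}w&\text{if }v,v'\in F,\\ w'&\text{if }v,v'\in V-F\end{cases}\qquad(w,w'\in W).$$

In all other cases the result is $\bot$.

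The switch lets the outcome of one computation choose the data and operations of the next. It demands the same outcome from two subtrees, and this keeps the feedback from creating a counter. A similar check of agreement occurs in Potthoff's language of trees with all leaves at even depth (8).

Let $L^+$ be the set of trees with at least one inner node and value in $F$. The two inner symbols have different ranks, so these trees are bracketed sentences over $W$. They form a parenthesis language. Its grammar has a nonterminal $A_w$ for each $w\in W$. For each transition from $w_1,\dots,w_m$ to $w$ it has the productions $A_w\to Y_1\cdots Y_m$, with $Y_i\in\{w_i,A_{w_i}\}$. The axiom is renamed to $A_v$ for $v\in F$; as in (4), renaming adds no brackets.

**Theorem 7** - Let $L$ be as above.

(1) If $L$ is noncounting, so is $L^+$.

(2) For every family $Q$, if $L^+$ is definable in FO($Q$), then a single member of $Q\cup\{\mathcal E\}$ simulates $L$.

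*Proof of (1)* - Suppose a context of $\mathcal M^+$ cyclically permutes a set $H$ of at least two states. Since $\bot$ is fixed, $\bot\notin H$. Factor the context into elementary contexts, in which the hole is a child of the root, and follow the successive images of $H$. Each factor is injective on the current image and sends none of it to $\bot$.

A factor with its hole in the first or second place of sw has at most one value other than $\bot$. So it cannot occur. A factor with its hole in the third or fourth place is constant or the identity on $W$, and must be the identity.

Some factor therefore has root app. The last such factor has its image in $V$, so $H\subseteq V$, and then all successive images lie in $V$. Consequently no factor has its hole in the first place of app. Every factor now acts on $V$ as the identity or as a context of $\mathcal M$, constants being excluded.

Hence a context of $\mathcal M$ permutes $H$ cyclically, which is impossible. So $\mathcal M^+$ is counter-free. Omitting the one-node trees does not affect the noncounting property.

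*Proof of (2)* - Let $X_1=L^+$. Let $X_0$ be the set of trees with an inner node and value in $V-F$. Both sets are nonempty. By Lemma 4 it suffices to defeat every automaton $\mathcal K$ which does not simulate $L$.

*Choice of the pattern.* Call *colour* an assignment $\gamma$ of a gate of $\mathcal K$ to each symbol of $\Sigma$, respecting ranks. Gates are functions on a finite set, so the number $\kappa$ of colours is finite. Each colour is an automaton over $\Sigma$, and none decides $L$. For each $\gamma$ choose trees

$$s_\gamma\in L,\quad s'_\gamma\notin L\quad\text{with}\quad\gamma(s_\gamma)=\gamma(s'_\gamma).$$

Let $n$ exceed the heights of all these trees, a leaf having height 0.

Take a complete $r$-ary tree $T$ of height $n^\kappa$, and call its leaves *value slots*. Label every inner node app, and give it an additional first child, its *operation slot*. List $W$ as $w_1,\dots,w_N$, and let

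$$S=\mathrm{sw}\big(y_1,z_1,w_1,\ \mathrm{sw}(y_2,z_2,w_2,\ \dots\ \mathrm{sw}(y_{N-1},z_{N-1},w_{N-1},w_N)\dots)\big).$$

The pattern $P$ is obtained by putting a copy of $S$, with fresh variables, in every slot.

To *set a slot to* $w_i$, for $i<N$, assign 1 to its variables $y_i,z_i$ and 0 to its other variables. To set it to $w_N$, assign 0 throughout. The slot then has that value in every corresponding filling. Setting all operation slots in $O$ and all value slots in $V$ gives the root a definite value in $V$. Such an assignment therefore forces 0 or 1.

Fix default settings: $\pi_1$ for operation slots, and one element of $V$ for value slots.

*Colouring the forks.* Fix a $\mathcal K$-reading of $P$. Let $(u;u_1,\dots,u_r)$ be a fork of $T$, and let $f\in\Sigma$ have rank $s$. Make the following settings.

- Set the operation slot of $u$ to $f$.
- For each $i\le s$, at every node strictly between $u$ and $u_i$, set the operation slot to the projection leading toward $u_i$.
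- Give the default setting to every other slot below $u$ and outside the subtrees of $u_1,\dots,u_s$.

The value of $\mathcal M^+$ at $u$ is now $f$ applied to the values at $u_1,\dots,u_s$. The state of the reading at $u$ is a function $G_f$ of its states at $u_1,\dots,u_s$. This function is composed along a tree from gates and reachable states, so it is a gate. Give the fork the colour $(G_f)_{f\in\Sigma}$.

*The two assignments.* By Lemma 6, some node $u$ supports height $n$ in a colour $\gamma$. Any tree $t$ over $\Sigma$ of height less than $n$ can be laid out below $u$. Use the settings above for the root symbol of $t$ at a fork witnessing this support, and continue recursively at $u_1,\dots,u_s$. By induction on $t$, the value of $\mathcal M^+$ at $u$ is $\mathcal M(t)$, and the state of the reading at $u$ is $\gamma(t)$.

Above $u$, use the projections leading toward $u$. Use defaults elsewhere. The layouts of $s_\gamma$ and $s'_\gamma$ then force 1 and 0 respectively. They have the same state at $u$ and the same settings outside its subtree, hence the same root state. So $P$ defeats $\mathcal K$. ∎

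Two observations complete the preparation.

First, let $L$ and $L'$ have disjoint alphabets. An automaton which simulates $L\cup L'$ simulates both languages. If both are noncounting, so is their union: take the disjoint union of their minimal automata, with an absorbing state for mixed trees.

Second, let $I_q$ consist of the single tree formed by $q$ unary nodes above a leaf. It is noncounting. Its $q+1$ subtrees are pairwise separated by contexts, so no automaton with at most $q$ states simulates it.

**Theorem 8** - For every family $Q$ of automata, the following are equivalent:

(1) FO($Q$) defines every noncounting parenthesis language;

(2) every noncounting regular tree language is simulated by a single member of $Q$.

The equivalence also holds with "noncounting" deleted from both statements. In particular, no family with a bounded number of states is a basis.

*Proof* - A language simulated by $\mathcal K\in Q$ is defined by a disjunction of $\mathcal K$-quantifiers with $m=0$. So (2) implies (1).

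Assume (1), and let $L$ be noncounting. Put $L'=L\cup I_2$, over disjoint alphabets. This language is noncounting, nonempty, and not the set of all trees. By Theorem 7, a member of $Q\cup\{\mathcal E\}$ simulates $L'$. It cannot be $\mathcal E$, which does not simulate $I_2$. So a member of $Q$ simulates $L$.

The same argument applies to arbitrary regular languages. The last assertion follows by applying (2) to the languages $I_q$. ∎

The criterion also disposes of powerful infinite families. We apply it to tree-walking automata, which can count modulo any integer and can evaluate Boolean expressions.

Let $Z$ be a finite set. Give each symbol of rank $r$ a directed graph on $Z\times\{0,\dots,r\}$. In a tree, identify copy $i$ of $Z$ at each node with copy 0 at its $i$-th child. Let $\mathcal W(t)$ be the reachability preorder on copy 0 at the root. It is computed from the preorders of the children by an operation which preserves inclusion. We call $\mathcal W$ a *walking automaton*.

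This is the usual summary of the runs of a nondeterministic tree-walking automaton inside a subtree, so every language recognized by such a machine is decided by some $\mathcal W$. A gate of $\mathcal W$ is again given by a graph, namely reachability in the graph of the pattern. Hence a language simulated by a walking automaton is also decided by one.

**Theorem 9** - For every $q$, some noncounting parenthesis language is not definable in FO($Q$), where $Q$ consists of all walking automata and all automata with at most $q$ states.

*Proof* - We construct a noncounting language $L_1$ which no walking automaton decides. Then no member of $Q$ simulates $L_1\cup I_q$, and Theorem 8 applies.

The language $L_0$ of Theorem 2 is decided with four states: blank, 0, 1 and an absorbing reject state. The leaf $b$ is blank and the leaf $a$ has state 0. Blank is neutral, two children of state $i\in\{0,1\}$ give $1-i$, and all other cases reject. A context other than the identity never returns blank, and rejects at least one of 0 and 1. So this automaton is counter-free.

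Add a leaf $e$ and binary symbols $g_0,g_1$. A *list* is $e$, or $g_i(t,u)$ with $t$ over the old alphabet and $u$ a list. The value of $e$ is 0. The value of $g_i(t,u)$ is $i$ if $t\in L_0$, and the value of $u$ otherwise. Let $L_1$ be the set of lists of value 1.

To decide $L_1$, add two list states and a state for ill-formed trees. No context leads from a list state to an old state. On the list states every context is constant or the identity. So $L_1$ is noncounting.

Suppose $\mathcal W$ decides $L_1$. Then there are trees $s\in L_0$ and $s'\notin L_0$ over the old alphabet with

$$\mathcal W(s)\subseteq\mathcal W(s').$$

Otherwise $t\in L_0$ would hold exactly when $\mathcal W(t)$ contains one of the finitely many relations $\mathcal W(s)$ with $s\in L_0$. A nondeterministic tree-walking automaton could guess this relation and verify its pairs one after another, contrary to Theorem 2.

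Take $N=|Z|^2+2$. For $0\le j<N$, let $u_j$ be the list with $N$ entries and alternating symbols $g_0,g_1,g_0,\dots$, whose first $j$ entries are $s'$ and whose other entries are $s$. The values of the $u_j$ alternate, while

$$\mathcal W(u_0)\subseteq\mathcal W(u_1)\subseteq\dots\subseteq\mathcal W(u_{N-1}).$$

Two consecutive relations must coincide. This contradicts the assumption that $\mathcal W$ decides $L_1$. ∎

## 4. A RECURSION FOR NONCOUNTING LANGUAGES

The proof of Lemma 4 nests branching patterns more and more deeply. We now show that this is the only way in which the string theorem fails. The argument is a direct use of Theorem 1.

The *Strahler number* of a leaf is 0. If the greatest number among the children of a node is $s$, the node has number $s$ when exactly one child attains it, and $s+1$ otherwise. A tree has the number of its root.

A node has number at least $s+1$ exactly when two incomparable nodes below it have number at least $s$. So for each fixed $s$, having number $s$ is a first-order property.

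A *first-order recursion* is a finite list of first-order formulas $\varphi_i(x)$, using additional unary predicates $R_i$ which are initially empty. At stage $s=0,1,\dots$, each node $x$ of number $s$ is put into $R_i$ if $\varphi_i(x)$ holds for the predicates left by the earlier stages. A tree is accepted if its root is put into one of certain designated predicates.

**Theorem 10** - For a regular tree language $L$, the following are equivalent:

(1) $L$ is noncounting;

(2) $L$ is defined by a first-order recursion;

(3) for every $s$, some first-order sentence agrees with $L$ on all trees of Strahler number at most $s$.

*Proof* - Assume (1). Use one predicate for each state of the minimal automaton, and suppose the earlier stages have assigned correct states.

At the stage of $x$, the nodes of its subtree which have no state yet form a path starting at $x$. The state of the lowest one follows from its label and the known states of its children. Every other node of the path determines an elementary context, whose action is known from its label and its children off the path.

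These actions lie in a finite monoid satisfying $g^n=g^{n+1}$. By Theorem 1 their product is first-order definable along the path. This gives the state at $x$ by formulas which do not depend on the stage, proving (2).

Writing out the stages $0,\dots,s$ shows that (2) implies (3).

Assume (3), and fix $C,D,t$. Let $m$ bound the numbers of $t$ and of all subtrees hanging off the paths to the holes of $C$ and $D$. Then every tree $DC^nt$ has number at most $m+1$.

These trees are uniformly first-order interpretable in linear orders of length $n$, using a fixed number of copies of each element. A first-order sentence is eventually constant on finite linear orders. So membership of $DC^nt$ in $L$ is eventually constant.

If $C$ had a nontrivial cycle in the minimal automaton, we could take $t$ with its state on that cycle, and $D$ separating $t$ from $Ct$. Membership would then change infinitely often. Hence (1) holds. ∎

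## 5. CONCLUSION

For strings, excluding counting leaves a class built from flip-flops. For bracketed sentences there is no such reduction by automaton quantifiers. Every noncounting mechanism can be placed inside a noncounting grammar in such a way that any definition must simulate it with a single automaton.

This bears on the choice of a hypothesis space in (4). One may try to improve on profiles by naming constituents with formulas of FO($Q$), and accepting the trees in which every node and its children match an observed production. Every such hypothesis is definable in FO($Q$). So for each finite $Q$, one of the grammars $N_q$ lies outside the whole space, however large the formulas are allowed to be.

When the Strahler number of the structures is bounded, as it is for linear grammars, Theorem 10 restores the equivalence of noncounting and first-order definability.

Our results concern the structures which a grammar assigns, and not its weak generative capacity. They do not cover quantifiers which bind tuples of nodes or rebuild the tree by arbitrary interpretations. Nor do they decide whether a given parenthesis language is first-order definable.
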